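\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UN}{\textsf{UN}}
\newcommand{\DP}{\textsf{DP}}
\newcommand{\AAm}{\textsf{AA}\textsuperscript{--}}
\newcommand{\AAp}{\textsf{AA}\textsuperscript{+}}
\allowdisplaybreaks
\title{\textbf{From Few Protected Groups To Social Equality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Affirmative action can equalize two groups when each is influenced only by its own selection rates. But people take their cues from many overlapping circles, and a regulator can monitor only a few. How many groups must be protected before \emph{all} groups become equal? We study this question in a finite population where every individual responds to the selection rates of a personal reference group. Reference groups overlap arbitrarily, and each contains at least a fraction $\gamma$ of the population. A multiplier $\kappa$ measures the strength of influence relative to social mobility.

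We show that it suffices to draw $O(\kappa^2\gamma^{-1}\log(1/\epsilon))$ people at random, once, and to impose demographic parity on their reference groups. If the institution approximately maximizes its utility and mismatch effects are weak, then the inequality of every group, protected or not, falls geometrically to $\epsilon$ plus sampling noise. The cost of the constraint falls with it. A matching lower bound holds for this class of institutions, however the protected groups are chosen. The institution's self-interest is essential: compliance alone requires $\Theta(\kappa^2\gamma^{-1}\epsilon^{-2})$ groups. Finally, a one-sided constraint retains the logarithmic dependence on $\epsilon$ under arbitrary mismatch. In monotone societies without mismatch, its mirror image lifts everyone to the level that the best-off group would have reached on its own.
\end{abstract}

\section{Introduction}

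Every non-discrimination rule comes with a list of the groups that it protects. The list is short, since each entry must be defined, measured and enforced. The ambition behind the rule is much broader: that a person's prospects should eventually cease to depend on where in society they started. It is not clear that a short list can serve such an ambition.

Two lines of research bear on this. The first studies how decisions change the population. Mouzannar, Ohannessian and Srebro \cite{MOS} let the qualifications of two groups evolve in response to their selection rates. They show that demographic parity equalizes the groups when it acts by under-acceptance, and may do so when it acts by over-acceptance. Their model rests on a tenet that they describe as an idealization: influence does not cross group boundaries. The protected groups are thus exactly the groups through which influence flows. The second line studies a single decision and many groups. There, parity on a short list is known to leave room for \emph{gerrymandering}, in which the disparity moves to groups that are not listed \cite{KNRW}. Taken together, these suggest a pessimistic outlook. Once the list and the channels of influence differ, gerrymandered decisions should seed new disparities, which feedback then amplifies.

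This paper shows that a short list suffices, and that it can be drawn by lot. The regulator samples a \emph{panel} of individuals and protects the groups that they look to. The institution does retain room to gerrymander, but this room is proportional to the number of decisions in which it departs from merit. A self-interested institution departs from merit only in proportion to the inequality that is present. Each round therefore removes a constant fraction of that inequality. The process stalls only when the departures are so rare that they can hide in an exponentially small part of the population.

The contributions are the following:
\begin{itemize}
\item A guarantee that parity on $O(\log N)$ random reference groups brings every group in a population of $N$ to equality, up to sampling noise, on any influence network with large reference groups (Theorem \ref{th:upper}).
\item A lower bound against arbitrary lists, which shows that $k$ protected groups leave a worst-case inequality of $e^{-\Theta(\gamma k/\kappa^2)}$ (Theorem \ref{th:lower}). Without self-interest, the rate is only $\Theta(\kappa/\sqrt{\gamma k})$ (Proposition \ref{prop:comply}).
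\item Network versions of under-acceptance and over-acceptance. The first equalizes whatever the mismatch, and the second levels up in monotone societies (Theorems \ref{th:under} and \ref{th:over}).
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:weak} and \ref{sec:arbitrary} treat weak and arbitrary mismatch respectively, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in Appendix \ref{apx}.

\section{Related Work}\label{sec:related}

The long-term effects of affirmative action have been studied in economics \cite{CL} and in machine learning \cite{LDRSH}. The closest work is \cite{MOS}, from which this paper takes the form of the dynamics, the goal of social equality, and the distinction between under- and over-acceptance. Later models add hidden qualifications \cite{Zhang}, imitation \cite{RL}, penalties and several qualification levels \cite{MG}, finite populations \cite{PSDZ}, and constraints on post-decision scores \cite{JW}. These all begin with a given partition into groups and ask whether its cells become equal. Here the protected groups are a design choice, and equality is required of all groups.

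Networks are a well-known source of persistent inequality. Integration can remove a gap between two groups \cite{BLS}, referrals can sustain one \cite{BIJ}, and role models mediate the effect of algorithmic decisions \cite{HNG}. The work of \cite{SN} allocates resources to interacting communities using feedback from the communities themselves. The present regulator neither changes the network nor allocates anything, and checks only a few selection rates.

Multi-group fairness \cite{KNRW,HKRR} protects a rich class of groups in a static problem. Fairness constraints imposed on a sample are also known to generalize, with an error that is polynomial in the sample size \cite{RY,KRS}. Proposition \ref{prop:comply} gives a rate of that kind. The exponential rate of Theorem \ref{th:upper} comes from combining generalization with the dynamics and with the institution's objective. To my knowledge, the number of protected groups needed for long-run equality has not been determined before.

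The tools are classical. Lemma \ref{lem:panel} is a Rademacher bound for an entropy-constrained linear class, in the manner of \cite{KST}. Together with the construction behind Theorem \ref{th:lower}, it parallels estimates for Gelfand widths of $\ell_1$ balls \cite{GG,CP}. The proof of Theorem \ref{th:under} adapts the idea of a bounding chain \cite{Huber}. That finitely many observations can pin down a dissipative system is familiar from the theory of determining nodes \cite{FT}.

\section{Model}\label{sec:model}

\subsection{Society: individuals, reference groups}
There are $N\ge2$ individuals. At time $t$, individual $x$ is either qualified, $v_t(x)=1$, or unqualified, $v_t(x)=0$. A \emph{group} is any nonempty set of individuals. For $z\in\mathbb R^N$, write $z(G)$ for the average of $z$ over a group $G$ and $\bar z$ for its overall average. Let $\|z\|=\frac1N\sum_x|z(x)|$. Products of vectors and inequalities between them are entrywise.

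Influence is described by a row-stochastic matrix $W$, where $W_{xy}$ is the attention that $x$ pays to $y$. Row $x$ is the (weighted) \emph{reference group} of $x$, and $Wz(x)$ is the average of $z$ over it. It is best thought of as the pool from which $x$ draws role models.

\begin{assumption}[Network]\label{as:net}
For all $x,y$, one has $W_{xy}\le 1/(\gamma N)$ and $\sum_{x'}W_{x'y}\le\nu$.
\end{assumption}

The first condition holds if each row is uniform on at least $\gamma N$ people. The second only names a parameter, since $\nu=1/\gamma$ always works. Necessarily $\gamma\le1\le\nu$, and $\nu=1$ when everyone receives the same total attention. No symmetry, connectivity or community structure is assumed. The society of \cite{MOS} is the case where $W$ averages within two disjoint groups.

\subsection{Institution: policy, selection rates}
At each time, the institution observes $v_t$ and chooses selection probabilities $\tau_t\in[0,1]^N$. Individual $x$ perceives the \emph{selection rates}
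\[
\beta_t(0;x)=W\big(\tau_t(1-v_t)\big)(x),\qquad \beta_t(1;x)=W(\tau_tv_t)(x)
\]
of the unqualified and of the qualified. Their sum is $W\tau_t(x)$.

\subsection{Influence Dynamics}
Everyone responds through the same pair of functions $(f_0,f_1)$ with values in $[0,1]$:
\begin{equation}\label{eq:dyn}
v_{t+1}(x)=\one\Big[U_t(x)\le f_{v_t(x)}\big(\beta_t(0;x),\beta_t(1;x)\big)\Big].
\end{equation}
The variables $U_t(x)$ are independent and uniform on $[0,1]$. They are also independent of $\F_t$, the history up to and including the choice of $\tau_t$. Averaging \eqref{eq:dyn} over each of two isolated groups gives the recursion of \cite{MOS}.

\begin{assumption}[Dynamics]\label{as:dyn}
There are constants $m\in(0,1]$, $L\ge m$ and $M\ge0$ such that, for all $v\in\{0,1\}$, $r,r'\in[0,1]$ and $b\in[0,1-r]$,
\begin{align*}
|f_1(0,r)-f_0(0,r)|&\le 1-m &&\text{(mobility)},\\
|f_v(0,r)-f_v(0,r')|&\le L|r-r'| &&\text{(influence)},\\
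|f_v(b,r)-f_v(0,b+r)|&\le Mb &&\text{(mismatch)}.
\end{align*}
\end{assumption}

Mobility is the condition under which \cite{MOS} show that under-acceptance equalizes two groups. The other two conditions hold, with some constants, for all continuously differentiable dynamics. The constant $M$ measures how much it matters that a selected role model was unqualified. The ratio $L/m$ may be arbitrarily large, so society may have many equilibria.

\begin{definition}[Inequality]
The \emph{inequality} at time $t$ is
\[
I_t=\max_{G}\ \E\Big[\tfrac{|G|}{N}\,\big|v_t(G)-\bar v_t\big|\Big],
\]
where the maximum is over all groups.
\end{definition}

Weighting by size is standard in subgroup fairness \cite{KNRW}. The definition also controls individual prospects. Taking for $G$ the people whose chance of being qualified is above average gives $\frac1N\sum_x|\Pr(v_t(x)=1)-\E\bar v_t|\le2I_t$.

\subsection{Utility Maximization and Non-discrimination}
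The regulator draws a \emph{panel} $x_1,\dots,x_k$ of individuals, independently and uniformly, and keeps it forever. Expectations are conditional on the panel. As usual in a finite population, parity is required up to a statistical tolerance. Fix any
\begin{equation}\label{eq:eta}
\eta\ \ge\ \frac1m\sqrt{\frac{2\log(2N)}{\gamma N}}.
\end{equation}

\begin{definition}[Panel Parity]
A policy $\tau$ satisfies \DP\ if $|W\tau(x_s)-\bar\tau|\le\eta$ for $s=1,\dots,k$.
\end{definition}

The regulator needs the reference groups of the panel and bounds on the constants. It needs nothing else about $W$, the dynamics, or anyone's qualification.

Selecting an individual of qualification $v$ yields utility $u(v)$, where $u(0)<0<u(1)$. The unconstrained (\UN) policy is $\tau=v_t$. Call $\|\tau-v_t\|$ the \emph{loss} of $\tau$. It is the expected fraction of decisions that depart from merit.

\begin{definition}[Efficient Institution]
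Given a constraint and $C\ge1$, an institution is \emph{$C$-efficient} if, at every time, it chooses an allowed policy whose loss is at most $C$ times the smallest loss of an allowed policy.
\end{definition}

The utility given up by $\tau$ is $\frac1N\sum_x|u(v_t(x))|\,|\tau(x)-v_t(x)|$. A dynamics-oblivious utility maximizer is therefore $C$-efficient with $C=\max_v|u(v)|/\min_v|u(v)|$. The definition also covers approximate optimization and utilities that favor some people by a bounded factor. Within its allowance, the institution may know the dynamics and act adversarially.

\section{Affirmative Action under Weak Mismatch}\label{sec:weak}

\subsection{Few Groups Suffice}
The first result says that parity on the panel spreads to the whole of society.

\begin{theorem}\label{th:upper}
Suppose that $m':=m-\nu CM>0$ and let $\kappa=L/m'$. Let $\epsilon,\delta\in(0,1)$ and
\[
k\ \ge\ 1024\,\nu\,C^2\,\frac{\kappa^2}{\gamma}\,\log\frac{2}{\epsilon\delta}.
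\]
For any network satisfying Assumption \ref{as:net}, the following holds with probability at least $1-\delta$ over the panel. For all dynamics satisfying Assumption \ref{as:dyn}, all initial states, all institutions that are $C$-efficient under \DP, and all $t$,
\[
I_t\ \le\ B_t:=(1-m'/2)^t+\epsilon+10\kappa\eta
\qquad\text{and}\qquad
\E\|\tau_t-v_t\|\le CB_t .
\]
\end{theorem}

The size of the panel does not depend on $N$. Take $\epsilon=N^{-1/2}$ and equality in \eqref{eq:eta}, with the other constants fixed. Then $O(\log N)$ protected groups and $O(\log N)$ rounds bring the inequality to $O(\sqrt{\log N/N})$. The second bound says that the policy returns to merit, so affirmative action phases itself out without being repealed.

The proof compares society to a counterfactual \emph{integrated} one, in which people have the same luck $U_t(x)$ but all perceive the overall rate $\bar\tau_t$. It shows that, in expectation, all but a fraction $B_t$ of individuals have exactly the qualification that they would have had there.

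Some restriction on mismatch is unavoidable for plain parity. In the two-group model of \cite{MOS}, let $u(1)=|u(0)|$ and let the advantaged group be the majority, so that parity acts by over-acceptance. With $f_0=f_1=(\frac12-M\beta(0))_+$, a gap $\Delta$ becomes $\min(M\Delta,\frac12)$ in the next round. Here $m=\nu=C=1$, and the gap vanishes exactly when $M<1$, which is the condition of the theorem.

\subsection{Fewer Groups Do Not}
Could a regulator who knows the network and the dynamics do with a shorter list? Suppose that it may pick any groups $G_1,\dots,G_k$ and require
\begin{equation}\label{eq:list}
|\tau(G_s)-\bar\tau|\le\eta_s\quad(s=1,\dots,k),\qquad\text{where }\ \eta_s\ge\sqrt{2\log(2N)/|G_s|}.
\end{equation}
These tolerances are those of \eqref{eq:eta} for $m=1$, adjusted to the size of each group.

\begin{theorem}\label{th:lower}
Let $\gamma=1/(2q)$ for an even integer $q\ge2$, and let $\kappa\ge24$ and $k\ge1$. For infinitely many $N$, there are a network with parameters $\gamma$ and $\nu=1$, and dynamics with $m=1$, $M=0$ and $L=\kappa$, with the following property. For every constraint of the form \eqref{eq:list}, there are a random initial state and a $320$-efficient institution such that
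\[
I_t\ \ge\ \frac1{20\kappa}\exp\Big(-\frac{1600\,\gamma k}{\kappa^2}\Big)\qquad\text{for all }t\le N^3 .
\]
\end{theorem}

To guarantee $I_t\le\epsilon$ with $\epsilon\le(20\kappa)^{-2}$, one thus needs $k\ge\kappa^2\log(1/\epsilon)/(3200\gamma)$. For $\nu=1$ and any fixed $C\ge320$, the required number of protected groups is therefore
\[
\Theta\Big(\frac{\kappa^2}{\gamma}\log\frac1\epsilon\Big),
\]
and in the worst case a list drawn by lot is as good as any other, up to a constant factor. The dynamics in this construction are benign, with no mismatch and with more selection always helping.

\subsection{The Role of Self-Interest}
If the institution complies with the constraint but is indifferent to its own loss, the list must be exponentially longer.

\begin{proposition}\label{prop:comply}
Let $M=0$ and $\kappa=L/m$.
\begin{itemize}
\item[(a)] Let $\epsilon,\delta\in(0,1)$ and $k\ge64\nu\kappa^2\gamma^{-1}\epsilon^{-2}\log(2/\delta)$. With probability at least $1-\delta$ over the panel, all sequences of policies satisfying \DP\ have $I_t\le(1-m)^t+\epsilon+3\kappa\eta$.
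\item[(b)] On the networks of Theorem \ref{th:lower}, there are dynamics with $m=1$, $M=0$ and $L=\kappa$ with the following property. For any $k$ groups, some fixed policy meets parity exactly on all of them and yet has
$I_t\ge\frac1{60}\min\big(1,\kappa/\sqrt{\lceil32\gamma k\rceil}\big)$ for all $t\ge1$.
\end{itemize}
\end{proposition}

The institution's pursuit of utility is usually seen as the force that fairness constraints must oppose. Here it is what allows so few constraints to work.

\section{Affirmative Action under Arbitrary Mismatch}\label{sec:arbitrary}

With two groups, under-acceptance equalizes regardless of mismatch, because no unqualified person is ever selected. On a network there is a new difficulty. If a small pocket of society has fallen behind, matching it by rejections alone may take a great many rejections, and these give the institution a great deal of room to gerrymander. The following constraint avoids this by tolerating gaps that are a small fraction of the loss.

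\begin{definition}[One-Sided Parity]
Given $\theta>0$, a policy $\tau$ satisfies \AAm\ (\emph{under-acceptance}) at time $t$ if $\tau\le v_t$ and
\begin{equation}\label{eq:relaxed}
|W\tau(x_s)-\bar\tau|\le\eta+\theta\,\|\tau-v_t\|\qquad(s=1,\dots,k).
\end{equation}
It satisfies \AAp\ (\emph{over-acceptance}) if $\tau\ge v_t$ and \eqref{eq:relaxed} holds.
\end{definition}

Both constraints are linear in $\tau$, and both tighten to ordinary parity as the loss vanishes. Under either one, a utility maximizer is $1$-efficient whatever its utilities. Unlike \DP, they require qualifications to be auditable.

\begin{theorem}\label{th:under}
Let $\kappa=L/m$ and $\theta=1/(20C\kappa)$. Let $\epsilon,\delta\in(0,1)$ and
\[
k\ \ge\ \frac{64\,\nu}{\gamma^3\theta^4}\,\log\frac2{\epsilon\delta}.
\]
For any network satisfying Assumption \ref{as:net}, the following holds with probability at least $1-\delta$ over the panel. For all dynamics satisfying Assumption \ref{as:dyn}, with any $M$, all initial states, all institutions that are $C$-efficient under \AAm, and all $t$,
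\[
I_t\ \le\ B'_t:=(1-m/2)^t+\epsilon+\frac{162\,C\kappa^2}{\gamma}\,\eta
\qquad\text{and}\qquad
\E\|\tau_t-v_t\|\le CB'_t .
\]
\end{theorem}

Equality alone says nothing about the level at which it is reached. Call the dynamics \emph{monotone} if $M=0$, $f_0\le f_1$, and both $f_0$ and $f_1$ are non-decreasing in the total selection rate. Let $v^{\UN}_t$ be the society that evolves under \UN\ from the same initial state and with the same luck.

\begin{theorem}\label{th:over}
For monotone dynamics, the conclusions of Theorem \ref{th:under} also hold with \AAp\ in place of \AAm. Moreover, $v_t\ge v_t^{\UN}$ under \AAp, and for every group $G$,
\[
\E\,\bar v_t\ \ge\ \E\,v_t^{\UN}(G)-\tfrac{N}{|G|}B'_t .
\]
Under \AAm\ one has instead $v_t\le v_t^{\UN}$ and $\E\,\bar v_t\le\E\,v_t^{\UN}(G)+\frac N{|G|}B'_t$.
\end{theorem}

The dichotomy of \cite{MOS} thus extends to arbitrary overlapping influence. Under-acceptance equalizes society at or below the level of the worst-off sizable group. Over-acceptance equalizes it at or above the level of the best-off one, and leaves nobody less qualified along the way. The regulator need not know who these groups are.

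\section{Conclusions}\label{sec:conclusion}

A list of protected groups does not have to name everyone who should benefit from it. This paper showed that, when influence flows through large reference groups, protecting a random handful of them equalizes all groups. For approximately optimizing institutions and weak mismatch, it also determined the necessary number up to a constant factor.

The results have limits. The constants are far from optimized. Theorem \ref{th:lower} uses an institution that is efficient only up to a constant factor, and it is open whether a tailored list can do better against an exact maximizer. The powers of $\kappa$ and $\gamma$ in Theorem \ref{th:under} are not matched by a lower bound. The model also assumes identical responses, accurate evaluations, and reference groups that can be surveyed. Of these, the last may be the most interesting to remove, by learning the list from the history of past disparities.

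\appendix
\section{Deferred proofs}\label{apx}

\subsection{Preliminaries}
Write $Kz=Wz-\bar z$, so that \DP\ reads $|K\tau(x_s)|\le\eta$. Assumption \ref{as:net} gives
\begin{equation}\label{eq:W}
\|Wz\|\le\nu\|z\|\ \text{ for all }z,\qquad \|Kz\|_\infty\le\|z\|/\gamma\ \text{ for }z\ge0 .
\end{equation}
The second bound holds because $Wz(x)$ and $\bar z$ both lie in $[0,\|z\|/\gamma]$. Note also that \eqref{eq:eta} implies $N^{-3}\le m\eta$.

\subsubsection{Common treatment}
The first lemma says that people who always face the same prospects form nearly equal groups, even if those prospects are chosen adaptively.

\begin{lemma}\label{lem:common}
Let each individual have an $\F_t$-measurable state $\omega_t(x)$ in a set $\Sigma$ of at most four elements, with all states equal at $t=0$. Suppose that, given $\F_t$, the $\omega_{t+1}(x)$ are independent with laws $P_t(\omega_t(x),\cdot)$. Here $P_t$ is an $\F_t$-measurable kernel, any two rows of which are within total variation $1-m$. Let $S\subseteq\Sigma$ and $g_t(x)=\one[\omega_t(x)\in S]$. Then, for every $t$,
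\[
\Pr\big(\|Kg_t\|_\infty>\eta\big)\le N^{-3}\qquad\text{and}\qquad I_t\le\E\|v_t-g_t\|+2\eta .
\]
\end{lemma}

\begin{proof}
Fix $a\in\mathbb R^N$ with $\sum_ya_y=0$ and $\sum_ya_y^2\le1/(\gamma N)$. Let $\mu_t$ be the signed measure on $\Sigma$ that puts mass $a_y$ at $\omega_t(y)$ for each $y$. It has total mass zero, and $\mu_0=0$. For measures of total mass zero, write $|\mu|=\max_{T\subseteq\Sigma}\mu(T)$. The condition on the rows gives Dobrushin's contraction $|\mu P_t|\le(1-m)|\mu|$. With $\xi_{t+1}=\mu_{t+1}-\mu_tP_t$, it follows that
\[
m|\mu_t|\le\sum_{j=0}^{t-1}m(1-m)^j\,|\xi_{t-j}| .
\]
Given $\F_t$, each $\xi_{t+1}(T)$ is a sum of independent centered variables with ranges of length $|a_y|$. Hoeffding's lemma and a sum over $T$ give $\E e^{\lambda|\xi_{t+1}|}\le16e^{\lambda^2/(8\gamma N)}$ for $\lambda>0$. The weights in the display sum to at most one, so by convexity $\E e^{\lambda m|\mu_t|}$ obeys the same bound. Since $|a\cdot g_t|=|\mu_t(S)|\le|\mu_t|$, Chernoff's bound and \eqref{eq:eta} yield
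\[
\Pr(|a\cdot g_t|>\eta)\le16e^{-2\gamma Nm^2\eta^2}\le N^{-4}.
\]
For the first claim, take $a_y=W_{xy}-1/N$ and a union bound over $x$. For the second, take $a=(\one_G-|G|/N)/N$. Then $a\cdot v_t=\frac{|G|}N(v_t(G)-\bar v_t)$ and $|a_y|\le1/N$. Hence $\E|a\cdot v_t|\le\E\|v_t-g_t\|+\eta+N^{-4}$.
\end{proof}

\subsubsection{From the panel to the population}
Two standard facts are needed. Let $\Phi$ be convex and increasing, and let $\sigma_s$ be independent uniform signs. \emph{Symmetrization} \cite[Lemma 2.3.1]{VW} states that, for i.i.d.\ $x_s$ and a class of bounded functions $g$,
\[
\E\,\Phi\Big(\tfrac12\sup_g\Big|\sum_s\big(g(x_s)-\E g\big)\Big|\Big)\le\E\,\Phi\Big(\sup_g\Big|\sum_s\sigma_sg(x_s)\Big|\Big).
\]
\emph{Contraction} \cite[Theorem 4.12]{LT} states that, for a bounded $T\subset\mathbb R^k$ and a $1$-Lipschitz $\psi$ with $\psi(0)=0$,
\[
\E\,\Phi\Big(\tfrac12\sup_{w\in T}\Big|\sum_s\sigma_s\psi(w_s)\Big|\Big)\le\E\,\Phi\Big(\sup_{w\in T}\Big|\sum_s\sigma_sw_s\Big|\Big).
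\]

\begin{lemma}\label{lem:panel}
Let $\epsilon,\delta,\rho\in(0,1]$, $\theta\ge0$ and $k\ge64\nu\gamma^{-1}\rho^{-2}\log(2/(\epsilon\delta))$. With probability at least $1-\delta$ over the panel, for all $z\in[-1,1]^N$ and all $D\ge\max(\|z\|,\epsilon)$,
\[
\frac1N\sum_x\big(|Kz(x)|-\theta D\big)_+\ \le\ \frac1k\sum_{s}\big(|Kz(x_s)|-\theta D\big)_+\ +\ \rho D .
\]
\end{lemma}

\begin{proof}
Let $Z=\{z:\|z\|\le1,\ \|z\|_\infty\le1/\epsilon\}$ and $\psi(w)=(|w|-\theta)_+$. Define
\[
\Gamma=\sup_{z\in Z}\Big|\frac1N\sum_x\psi(Kz(x))-\frac1k\sum_s\psi(Kz(x_s))\Big| .
\]
Since $z/D\in Z$ for the pairs in the statement, it suffices to show that $\Pr(\Gamma>\rho)\le\delta$. In this proof, expectations are over the panel and the signs.

Put $\xi(y)=\frac1k\sum_s\sigma_s(NW_{x_sy}-1)$, so that $\frac1k\sum_s\sigma_sKz(x_s)=\frac1N\sum_yz(y)\xi(y)$. For each $z\in Z$ there is a probability vector $p$ with $|z(y)|/N\le p_y\le1/(\epsilon N)$. By Jensen's inequality, for $\lambda>0$,
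\[
\exp\Big(\frac\lambda N\Big|\sum_yz(y)\xi(y)\Big|\Big)\le\sum_yp_ye^{\lambda|\xi(y)|}\le\frac1{\epsilon N}\sum_ye^{\lambda|\xi(y)|}.
\]
The right side does not depend on $z$. Symmetrization and contraction therefore give
\[
\E e^{\lambda\Gamma/4}\le\epsilon^{-1}\max_y\E e^{\lambda|\xi(y)|}.
\]

Fix $y$, and let $X=NW_{x_1y}-1$ and $c=\sum_xW_{xy}\in[0,\nu]$. Then $|X|\le1/\gamma$ and $\E X^2\le c/\gamma-2c+1$. The last expression is affine in $c$, and is at most $\nu/\gamma$ at both $c=0$ and $c=\nu$. Since $\cosh w\le1+w^2$ for $|w|\le1$, for $\lambda\le\gamma k$ one gets
\[
\E e^{\lambda|\xi(y)|}\le2\big(\E\cosh(\lambda X/k)\big)^k\le2e^{\lambda^2\nu/(\gamma k)}.
\]
Markov's inequality with $\lambda=\rho\gamma k/(8\nu)$ gives $\Pr(\Gamma>\rho)\le\frac2\epsilon e^{-\rho^2\gamma k/(64\nu)}\le\delta$.
\end{proof}

\subsection{Section \ref{sec:weak}}
\subsubsection{Theorem \ref{th:upper}}
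\begin{proof}
Fix a panel for which Lemma \ref{lem:panel} holds with $\theta=0$ and $\rho=1/(4C\kappa)$. This event does not depend on the dynamics or the institution. Define the integrated society by $\tilde v_0=0$ and
\begin{equation}\label{eq:shadow}
\tilde v_{t+1}(x)=\one\big[U_t(x)\le f_{\tilde v_t(x)}(0,\bar\tau_t)\big],
\end{equation}
and let $\Delta_t=\|v_t-\tilde v_t\|$. By the mobility condition, Lemma \ref{lem:common} applies with $g_t=\tilde v_t$.

Given $\F_t$, the probability that $v_{t+1}(x)\ne\tilde v_{t+1}(x)$ is the distance between the thresholds in \eqref{eq:dyn} and \eqref{eq:shadow}. Pass from the first threshold to the second through $f_{v_t(x)}(0,W\tau_t(x))$ and $f_{v_t(x)}(0,\bar\tau_t)$. Applying Assumption \ref{as:dyn} and averaging over $x$ gives
\begin{equation}\label{eq:step}
\E[\Delta_{t+1}\mid\F_t]\le M\|\beta_t(0;\cdot)\|+L\|K\tau_t\|+(1-m)\Delta_t .
\end{equation}

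Consider the event $\mathcal E_t=\{\|K\tilde v_t\|_\infty\le\eta\}$. On this event, the policy $\tilde v_t$ satisfies \DP\ and has loss $\Delta_t$. Efficiency then implies
\begin{equation}\label{eq:loss}
\|\tau_t-v_t\|\le C\Delta_t ,
\end{equation}
whether or not the institution knows $\tilde v_t$. By \eqref{eq:W}, $\|\beta_t(0;\cdot)\|\le\nu C\Delta_t$. Next, $z=\tau_t-\tilde v_t$ has $\|z\|\le2C\Delta_t$, and $|Kz(x_s)|\le2\eta$ for every $s$. Lemma \ref{lem:panel} with $D=2C\Delta_t+\epsilon$ gives
\[
\|K\tau_t\|\le\eta+\|Kz\|\le3\eta+\rho\,(2C\Delta_t+\epsilon).
\]
Substitute these bounds into \eqref{eq:step}, using $L\rho=m'/(4C)$. On $\mathcal E_t$,
\[
\E[\Delta_{t+1}\mid\F_t]\le(1-m'/2)\Delta_t+m'\epsilon/4+3L\eta .
\]
Off $\mathcal E_t$, use $\Delta_{t+1}\le1$. This has probability at most $N^{-3}\le L\eta$, so
\[
\E\Delta_{t+1}\le(1-m'/2)\E\Delta_t+m'\epsilon/4+4L\eta .
\]
Iterating from $\Delta_0\le1$ gives $\E\Delta_t\le(1-m'/2)^t+\epsilon/2+8\kappa\eta$. Since $\kappa\ge1$, Lemma \ref{lem:common} yields $I_t\le B_t$. Finally, \eqref{eq:loss} gives $\E\|\tau_t-v_t\|\le C\E\Delta_t+N^{-3}\le CB_t$.
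\end{proof}

\subsubsection{Theorem \ref{th:lower}}
\paragraph{The network.}
Let $n=\lceil32\gamma k\rceil$ and $d=nq/2$, so that $d\ge8k$. Give each individual a label
\[
(j,i,a,y)\in\{A,B\}\times[n]\times\mathbb Z_q\times\mathbb Z_q^n ,
\]
with every label used equally often. The first coordinate splits society into halves $A$ and $B$. The reference group of $(j,i,a,y)$ consists of all $(j,i',a',y')$ with $y'_i=a$, weighted uniformly. It has $N/(2q)=\gamma N$ members. Each individual belongs to the reference groups of exactly $\gamma N$ people, so $\nu=1$. Thus $(j,i,a)$ determines whom a person watches, and $(j,y)$ determines who watches them.

For $h>0$, let $\Theta_h$ be the set of arrays $\vartheta\in[-h,h]^{[n]\times\mathbb Z_q}$ with $\vartheta_{i,a+q/2}=-\vartheta_{i,a}$. This is a cube of dimension $d$. The next lemma finds a large pattern that a given list cannot see.

\begin{lemma}\label{lem:blind}
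Let $\vartheta\mapsto z_\vartheta\in\mathbb R^N$ be continuous and odd on $\Theta_h$. For any groups $G_1,\dots,G_k$, there is a $\vartheta$ such that $z_\vartheta(G_s)=0$ for all $s$, and $\vartheta_{i,a}=h$ for at least $7/16$ of the pairs $(i,a)$.
\end{lemma}

\begin{proof}
For $c$ in the unit sphere $S^k\subset\mathbb R^{k+1}$, the polynomial $P_c(w)=\sum_{l=0}^kc_lw^l$ has at most $k$ roots. The $(k+1)$-th smallest of $|P_c(1)|,\dots,|P_c(d)|$ is therefore positive. It is continuous in $c$, so it is at least some $b>0$ on the whole sphere.

Let the $l$-th free coordinate of $\vartheta(c)$ be $hP_c(l)/b$, clipped to $[-h,h]$. The map $c\mapsto(z_{\vartheta(c)}(G_s))_{s\le k}$ is continuous and odd. By the Borsuk--Ulam theorem \cite{Mat}, every such map from $S^k$ to $\mathbb R^k$ has a zero. At that zero, at least $d-k\ge7d/8$ free coordinates equal $\pm h$. Each of them makes one of the $2d$ entries of $\vartheta$ equal to $h$.
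\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Set
\[
h=\frac7\kappa,\qquad\Lambda=\frac{4e^{nh^2}}h,\qquad\alpha=\frac1{4\Lambda},\qquad\zeta=\frac\alpha\kappa .
\]
Note that $h<1$ and $\alpha<1/50$.

\emph{The dynamics.} Let $f_0=f_1$ be a function of the total rate $r=\beta(0)+\beta(1)$ that equals $\frac12-\alpha$ (\emph{low}) for $r\le\frac12$, and $\frac12+3\alpha$ (\emph{high}) for $r\ge\frac12+5\zeta$. It can be chosen non-decreasing, continuously differentiable and $\kappa$-Lipschitz. Then $m=1$, $M=0$ and $L=\kappa$.

\emph{The hidden pattern.} Let $Q_\vartheta=\prod_{l=1}^n(1+\vartheta_{l,y_l})$ on $A$ and $Q_\vartheta=0$ on $B$. The coordinates of $y$ are independent and uniform on $A$. So $Q_\vartheta$ has mean one on $A$, its square has mean at most $e^{nh^2}$ there, and $WQ_\vartheta=1+\vartheta_{i,a}$ at $(A,i,a,y)$. Define
\[
z_\vartheta=\min(Q_\vartheta,\Lambda)-\min(Q_{-\vartheta},\Lambda),
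\]
and let $z=z_\vartheta$ for the $\vartheta$ given by Lemma \ref{lem:blind}. Shifting every $y_l$ by $q/2$ exchanges the two terms, so $\bar z=0$. Also $\|z\|\le1$ and $\|z\|_\infty\le\Lambda$, and $Wz=0$ on $B$.

The excess $R=(Q_\vartheta-\Lambda)_+$ is at most $Q_\vartheta^2/(4\Lambda)$, so its mean on $A$ is at most $h/16$. The same holds for $WR$, which therefore exceeds $h$ on at most $1/16$ of $A$. Since $Wz\ge2\vartheta_{i,a}-WR$ on $A$, it follows that $Wz\ge h$ on at least $3/8$ of $A$.

Let $\tau^\circ=\frac12-\zeta+\alpha z$, which lies in $[0,1]^N$. It meets parity exactly on every $G_s$, and
\begin{equation}\label{eq:target}
W\tau^\circ=\tfrac12-\zeta\ \text{ on }B,\qquad W\tau^\circ\ge\tfrac12+6\zeta\ \text{ on at least $3/8$ of }A .
\end{equation}

\emph{The institution.} Let $p_0$ be high on $A$ and low on $B$, and draw the $v_0(x)$ independently with means $p_0(x)$. For $t\ge1$, let $p_t(x)=\Pr(v_t(x)=1\mid\F_{t-1})$. In all cases $p_t(x)$ lies between low and high and depends only on $(j,i,a)$. Hence $Wp_t$ equals $p_t(A)$ on $A$ and $p_t(B)$ on $B$. Define a candidate policy by
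\[
\hat\tau_t=v_t\min\Big(1,\frac{\tau^\circ}{p_t}\Big)+(1-v_t)\frac{(\tau^\circ-p_t)_+}{1-p_t}.
\]
The institution plays $\hat\tau_t$ if it is allowed and its loss is at most $320$ times the minimum. Otherwise it plays an allowed policy of minimum loss. It is $320$-efficient by construction.

Given $\F_{t-1}$ (unconditionally for $t=0$), the entries of $\hat\tau_t$ are independent, lie in $[0,1]$, and have means $\tau^\circ$. The conditional mean of the loss is $\|\tau^\circ-p_t\|\le4\alpha+\zeta$. Call round $t$ \emph{typical} if $\hat\tau_t$ satisfies \eqref{eq:list} and
\[
\|W(v_t-p_t)\|_\infty\le\zeta,\qquad\|W(\hat\tau_t-\tau^\circ)\|_\infty\le\zeta,\qquad\|\hat\tau_t-v_t\|\le5\alpha .
\]
The coefficients of the linear form $\tau(G_s)-\bar\tau$ have squares summing to at most $1/|G_s|$. By Hoeffding's inequality, a round is atypical with probability at most
\[
2k(2N)^{-4}+(4N+1)e^{-2\gamma N\zeta^2}.
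\]
For all large $N$, uniformly in the list, every round $t\le N^3$ is typical with probability at least $1/2$.

\emph{The invariant.} Consider the property
\begin{equation}\label{eq:inv}
p_t(A)\ge\tfrac12+\tfrac\alpha2\qquad\text{and}\qquad p_t(B)\le\tfrac12-\tfrac\alpha2 .
\end{equation}
It holds at $t=0$. Suppose that it holds at a typical round $t$. There are two cases.

If the institution plays $\hat\tau_t$, then by \eqref{eq:target} $p_{t+1}$ is low on $B$ and high on at least $3/8$ of $A$. So $p_{t+1}(A)\ge\frac12-\alpha+\frac38\cdot4\alpha$, and \eqref{eq:inv} holds at $t+1$.

Otherwise, $\tau_t$ has minimum loss, and this loss is below $5\alpha/320=\alpha/64$. By \eqref{eq:W} and Markov's inequality, $|W(\tau_t-v_t)|$ exceeds $\alpha/4$ for at most $N/16$ people, which is at most $1/8$ of either half. Every other member of $A$ perceives a rate of at least $\frac12+\frac\alpha4-\zeta\ge\frac12+5\zeta$, because $\kappa\ge24$. Every other member of $B$ perceives at most $\frac12-\frac\alpha4+\zeta\le\frac12$. Hence $p_{t+1}$ is high on at least $7/8$ of $A$ and low on at least $7/8$ of $B$, which again gives \eqref{eq:inv}.

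\emph{Conclusion.} For each $t\le N^3$, \eqref{eq:inv} holds with probability at least $1/2$. Taking $G=A$ and using Jensen's inequality,
\[
I_t\ge\tfrac14\E|v_t(A)-v_t(B)|\ge\tfrac14\E|p_t(A)-p_t(B)|\ge\frac\alpha8=\frac{7}{128\kappa}\,e^{-49n/\kappa^2}.
\]
The theorem follows from $n\le32\gamma k+1$ and $\frac7{128}e^{-49/576}\ge\frac1{20}$.
\end{proof}

\subsubsection{Proposition \ref{prop:comply}}
\begin{proof}
(a) Apply Lemma \ref{lem:panel} with its parameter $\epsilon$ set to one, $\theta=0$ and $\rho=\epsilon/\kappa$. With $z=\tau_t$ and $D=1$, it gives $\|K\tau_t\|\le\eta+\epsilon/\kappa$. Inequality \eqref{eq:step} did not use efficiency, and now yields $\E\Delta_t\le(1-m)^t+\epsilon+\kappa\eta$. Lemma \ref{lem:common} completes the proof.

(b) Let $h=n^{-1/2}$, and let $z_\vartheta=\sin(\sum_l\vartheta_{l,y_l})$ on $A$ and $z_\vartheta=0$ on $B$. Take $\vartheta$ from Lemma \ref{lem:blind}. The variables $\vartheta_{l,y_l}$ are independent and symmetric on $A$. So $\bar z_\vartheta=0$, and at $(A,i,a,y)$,
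\[
Wz_\vartheta=\sin(\vartheta_{i,a})\prod_{l\ne i}\Big(\frac1q\sum_{a'}\cos\vartheta_{l,a'}\Big).
\]
The product is at least $(1-h^2/2)^n\ge1/2$, and $\sin h\ge4h/5$. The policy $\tau=(1+z_\vartheta)/2$ therefore meets parity exactly, has $W\tau=\frac12$ on $B$, and has $W\tau\ge\frac12+\frac h5$ on at least $7/16$ of $A$.

Let $f_0=f_1$ be a non-decreasing $\kappa$-Lipschitz function of the total rate that is zero up to $\frac12$ and equals $\min(1,\kappa h/6)$ from $\frac12+\frac h5$ on. For $t\ge1$, taking $G=A$ gives
\[
I_t\ge\tfrac14\cdot\tfrac7{16}\min(1,\kappa h/6)\ge\tfrac1{60}\min(1,\kappa h).\qedhere
\]
\end{proof}

\subsection{Section \ref{sec:arbitrary}}
\subsubsection{Theorem \ref{th:under}}
The integrated society is no longer an allowed policy, because it may select unqualified people. The proof therefore flags everyone whom a small disparity could have affected, and compares the institution to a policy that rejects them all.

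\begin{proof}
Fix a panel for which Lemma \ref{lem:panel} holds with the given $\theta$ and with $\rho=\gamma\theta^2$. Under \AAm\ one has $\beta_t(0;\cdot)=0$ and $\beta_t(1;\cdot)=W\tau_t$, so $M$ plays no role.

\emph{Flags.} Define $\tilde v_t$ by \eqref{eq:shadow}, and define flags $\phi_t\in\{0,1\}^N$ recursively from $\phi_0=1$ as follows. Call $x$ \emph{stray} at time $t$ if $\phi_t(x)=0$ and $v_t(x)\ne\tilde v_t(x)$. Let $e_t$ be the fraction of strays, and set
\[
V_t=\bar\phi_t+\frac{e_t}{\gamma\theta},\qquad D_t=2CV_t+\epsilon .
\]
Write $p_v=f_v(0,\bar\tau_t)$, and let $J_t=(\min_vp_v,\max_vp_v]$, an interval of length at most $1-m$. Set $\phi_{t+1}(x)=1$ exactly when
\begin{itemize}
\item $U_t(x)$ is within $L\theta D_t$ of $p_0$ or of $p_1$, or
\item $\phi_t(x)=1$ and $U_t(x)\in J_t$.
\end{itemize}
The pairs $(\tilde v_t(x),\phi_t(x))$ all follow the same $\F_t$-measurable kernel. When $U_t(x)\notin J_t$, the next pair does not depend on the current one. So Lemma \ref{lem:common} applies, both to $\tilde v_t$ and to $g_t:=\tilde v_t(1-\phi_t)$. For anyone who is neither flagged nor stray, $v_t$, $\tilde v_t$ and $g_t$ agree. Since $\gamma\theta\le1$,
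\begin{equation}\label{eq:close}
\|v_t-\tilde v_t\|\le V_t\qquad\text{and}\qquad\|v_t-g_t\|\le V_t .
\end{equation}

\emph{One step.} The definition of the flags gives
\begin{equation}\label{eq:flag}
\E[\bar\phi_{t+1}\mid\F_t]\le(1-m)\bar\phi_t+4L\theta D_t .
\end{equation}
Now suppose that $x$ is stray at time $t+1$, and let $v'=\one[U_t(x)\le p_{v_t(x)}]$. Then $v'$ differs from $v_{t+1}(x)$ or from $\tilde v_{t+1}(x)$.

In the first case, $U_t(x)$ lies between $p_{v_t(x)}$ and the threshold in \eqref{eq:dyn}, which are at most $L|K\tau_t(x)|$ apart. As $x$ is not flagged, $U_t(x)$ is also farther than $L\theta D_t$ from $p_{v_t(x)}$. This has probability at most $L(|K\tau_t(x)|-\theta D_t)_+$.

In the second case, $v_t(x)\ne\tilde v_t(x)$ and $U_t(x)\in J_t$. Then $\phi_{t+1}(x)=0$ forces $\phi_t(x)=0$, so $x$ was already stray. Combining the two cases,
\begin{equation}\label{eq:stray}
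\E[e_{t+1}\mid\F_t]\le(1-m)e_t+LH_t,\qquad H_t:=\frac1N\sum_x\big(|K\tau_t(x)|-\theta D_t\big)_+ .
\end{equation}

\emph{A cheap allowed policy.} Work on the event $\mathcal E_t=\{\|Kg_t\|_\infty\le\eta\}$. Let $\tau'=g_tv_t$. Then $\tau'\le v_t$, and its loss is at most $\|v_t-g_t\|\le V_t$. The vector $g_t-\tau'$ is non-negative and supported on strays. By \eqref{eq:W},
\[
\|K(c\tau')\|_\infty\le\eta+e_t/\gamma\qquad\text{for all }c\in[0,1].
\]
Thus $c\tau'$ is allowed whenever its loss is at least $e_t/(\gamma\theta)$. It is also allowed when $c=0$. Decrease $c$ from one until either of these happens. The result is an allowed policy with loss at most $V_t$. By efficiency,
\begin{equation}\label{eq:loss2}
\|\tau_t-v_t\|\le CV_t .
\end{equation}

\emph{Closing the loop.} Still on $\mathcal E_t$, let $z=\tau_t-g_t$. By \eqref{eq:close} and \eqref{eq:loss2}, $\|z\|\le D_t$. By \eqref{eq:relaxed}, $|Kz(x_s)|\le2\eta+\theta D_t$ for all $s$. Lemma \ref{lem:panel} and $\|Kg_t\|_\infty\le\eta$ then give $H_t\le3\eta+\rho D_t$. Off $\mathcal E_t$ one has $H_t\le1$, and this has probability at most $N^{-3}\le\eta$. Hence $\E H_t\le4\eta+\gamma\theta^2\,\E D_t$.

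Combining this with \eqref{eq:flag} and \eqref{eq:stray}, and using $5L\theta=m/(4C)$,
\[
\E V_{t+1}\le(1-m)\E V_t+5L\theta\,\E D_t+\frac{4L\eta}{\gamma\theta}\le\Big(1-\frac m2\Big)\E V_t+\frac{m\epsilon}4+\frac{4L\eta}{\gamma\theta}.
\]
Since $V_0=1$, it follows that $\E V_t\le(1-m/2)^t+\epsilon/2+160C\kappa^2\eta/\gamma$. Lemma \ref{lem:common} and \eqref{eq:close} give $I_t\le\E V_t+2\eta\le B'_t$. Finally, \eqref{eq:loss2} gives $\E\|\tau_t-v_t\|\le C\E V_t+N^{-3}\le CB'_t$.
\end{proof}

\subsubsection{Theorem \ref{th:over}}
\begin{proof}
Since $M=0$, one can write $f_v(b,r)=F_v(b+r)$. Replace $v_t$ by $1-v_t$, $\tau_t$ by $1-\tau_t$, $U_t$ by $1-U_t$, and $F_v(r)$ by $1-F_{1-v}(1-r)$. Almost surely, the new variables again follow \eqref{eq:dyn}, with the same $m$ and $L$. The substitution preserves losses, $|K\tau_t|$ and $I_t$, and it turns \AAp\ into \AAm. Theorem \ref{th:under} therefore applies.

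Under \AAp, suppose that $v_t\ge v_t^{\UN}$, as is the case at $t=0$. Then $\tau_t\ge v_t^{\UN}$, so $W\tau_t\ge Wv_t^{\UN}$. By monotonicity, each individual's threshold in \eqref{eq:dyn} is at least their threshold under \UN, and thus $v_{t+1}\ge v_{t+1}^{\UN}$. For any group $G$,
\[
\E\,\bar v_t\ge\E\,v_t(G)-\tfrac N{|G|}I_t\ge\E\,v^{\UN}_t(G)-\tfrac N{|G|}B'_t .
\]
Under \AAm, the same argument applies with the inequalities reversed.
\end{proof}

\end{document}
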